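\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\bm 1}
\newcommand{\be}{\bm e}
\newcommand{\tZ}{\tilde Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{How Near Is the Nearest Graph Laplacian?\\ Sharp Entrywise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the graph Laplacian nearest to a matrix in the Frobenius norm can be from being nearest in the entrywise $p$-norm, for every $1\le p\le\infty$. For directed graphs nothing is lost. For undirected graphs on $n$ nodes, the worst ratio is of order $n^{|1-2/p|/3}$ when the edge set is prescribed, and of order $(\log n)^{|1-2/p|}$ when all edges are allowed. The same gap occurs when a Laplacian is observed under independent Gaussian noise. The worst-case expected entrywise error of the nearest Laplacian is of order $n^{1/3}$ if the true edge set is used, and of order $\log n$ if it is ignored. Allowing a self-loop at every node removes both effects. All upper and lower bounds match up to absolute constants.
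\end{abstract}

\noindent\textbf{Key words.} Entrywise Norm, Graph Laplacian, Matrix Nearness Problem, Undirected Graph

\smallskip
\noindent\textbf{AMS subject classifications.} 05C50, 15A60, 62F30, 90C20

\section{Introduction}

\subsection{Background}
Consensus and diffusion on a network are governed by $\dot x=-Lx$, where $L$ is a graph Laplacian. A matrix $A\in\R^{n\times n}$ estimated from data is rarely a Laplacian, so it has to be replaced by one. Sato and Suzuki \cite{SS} take the edge set as known and use the solution of
\begin{equation}\label{eq:nearest}
\min_{L}\ \|A-L\|_{\rm F}\quad\text{subject to}\quad L\text{ is a graph Laplacian on the given edge set}.
\end{equation}
They solve \eqref{eq:nearest} for directed graphs by sorting each row, and they point out that the rows are coupled when the graph is undirected. Two questions concern the quality of the solution, however it is computed.

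\subsubsection{Choice of the norm}
Earlier, Sato \cite{Sato} solved the directed problem in the entrywise $1$-norm by a different method. When a tolerance is given for each entry, the natural choice is the maximum norm. How much is lost by solving \eqref{eq:nearest} when another entrywise norm is the one that matters?

\subsubsection{Accuracy of individual entries}
The experiments of \cite{Sato,SS} use $A=L+Z$, where $L$ is a Laplacian and $Z$ has independent Gaussian entries. The solution of \eqref{eq:nearest} is then the maximum likelihood estimate of $L$, and its Frobenius error is at most that of $A$. Can an individual entry nevertheless become much worse? Does knowledge of the edge set protect against this?

\subsection{Objective and Related works}
We answer these questions with sharp dependence on $n$. To our knowledge they have not been studied, although projections onto sets of undirected Laplacians are used in network regression \cite{ZM} and network reconstruction \cite{RBK}. Put $\theta:=|1-2/p|$. Comparing norms on $\R^{n\times n}$ shows that the loss in the entrywise $p$-norm is at most $n^{\theta}$, and we know of no better bound in the literature for all undirected edge sets.

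In \cite{NP}, Noferini and Poloni characterize nearness problems that have a common solution for all unitarily invariant norms. For entrywise norms, common solutions come from the theory of least majorized elements of Veinott \cite{Veinott}, Fujishige \cite{Fujishige}, and Tamir \cite{Tamir}. Our statement for directed graphs is an instance of that theory and is included for comparison.

The closest quantitative results concern electrical routing. If the graph is bipartite and no sign constraint is active, then the residual in \eqref{eq:nearest} is, up to signs, an electrical flow on the graph with one added node joined to all others. Kelner and Maymounkov \cite{KM} bounded the $1$- and $\infty$-norms of electrical routing through threshold cuts of the voltage. Florescu, Kyng, Probst Gutenberg, and Sachdeva \cite{FKPS} used a differential inequality along these cuts to obtain the optimal bound $O(\Phi^{-1}\log m)$ for $m$ edges and conductance $\Phi$. In our problem $\Phi$ can be of order $1/n$, so this does not improve on $n^\theta$. It also does not capture the effect of the sign constraints. We borrow the method of threshold cuts and combine it with the layer counting for simple graphs familiar from Even and Tarjan \cite{ET}. That sign constraints bias a projected estimate is known, for instance in private data release \cite{ZVF}. Here we determine how much bias can accumulate across a graph.

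\subsection{Contribution}
\begin{itemize}
\item For a prescribed undirected edge set, the worst loss in the entrywise $p$-norm is of order $n^{\theta/3}$ (Theorem \ref{thm:general}). No other choice of Laplacian achieves a smaller order for both $p$ and its conjugate exponent.
\item If all edges are allowed, the worst loss is of order $(\log n)^\theta$ (Theorem \ref{thm:complete}). If every node has a self-loop, it is at most $5$ for every edge set (Theorem \ref{thm:loopy}).
\item Under standard Gaussian noise, the worst expected entrywise error is of order $n^{1/3}$ with a prescribed edge set and of order $\log n$ without one (Theorems \ref{thm:gauss-general} and \ref{thm:gauss-complete}). Thus, supplying the correct edge set can increase this error by a factor of order at least $n^{1/3}/\log n$.
\end{itemize}

\subsection{Outline}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:loopless} compares the norms for loop-less graphs, and Section \ref{sec:loopy} treats self-loops. Section \ref{sec:gauss} deals with Gaussian noise, and Section \ref{sec:conc} concludes. The worst-case instances for Section \ref{sec:loopless} are constructed in the appendices.

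\section{Preliminaries}\label{sec:pre}

\subsection{Matrices and Vectors}
We write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. The all-ones vector is $\one$, and $\be_i$ is the $i$-th unit vector. For $A\in\R^{n\times n}$, $\|A\|_p$ is always the $p$-norm of the vector of its $n^2$ entries, so $\|A\|_2=\|A\|_{\rm F}$. We put $\langle A,B\rangle:=\sum_{i,j}A_{ij}B_{ij}$. The conjugate exponent of $p$ is $p'$, and $\theta=|1-2/p|=|1-2/p'|$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$ for all $n\ge C$. In particular, these constants do not depend on $p$. In all lower bounds, $n$ is assumed to be large.

For $S,T\subseteq[n]$, let $F(S,T):=\sum_{i\in S,j\in T}F_{ij}$. If $F$ is symmetric and $F\one=0$, then
\begin{equation}\label{eq:cut}
F(S,T)=-F(S,T^c)=F(S^c,T^c).
\end{equation}
We count nodes with the smoothed step function
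\[
h(u):=\int_{-\infty}^u e^{-|x|}\,dx,
\]
which satisfies $0<h<2$, and $h(u)=e^u$ for $u\le0$.

\begin{proposition}[Gaussian concentration \cite{BLM}]\label{prop:gauss}
Let $Z$ be a standard Gaussian vector, and let $f$ be $\kappa$-Lipschitz in the Euclidean norm with $\E f(Z)=0$. Then $\E e^{\lambda f(Z)}\le e^{\lambda^2\kappa^2/2}$ for all $\lambda\in\R$, and $\E f(Z)^2\le\kappa^2$. For $N$ such functions, $\E\max_k|f_k(Z)|\le\kappa\sqrt{2\log 2N}$.
\end{proposition}

\subsection{Graphs}
All graphs have node set $[n]$ and no multiple edges. The complete loop-less undirected graph is $K_n$. It is convenient to describe Laplacians by generators.

\begin{definition}[Laplacian cones]
For a directed graph $G$, the cone $\cL_d(G)$ is generated by $\be_i(\be_i-\be_j)^\top$ for the edges $(i,j)$ with $i\ne j$, and by $\be_i\be_i^\top$ for the self-loops. For an undirected graph $G$, the cone $\cL_u(G)$ is generated by $(\be_i-\be_j)(\be_i-\be_j)^\top$ for the edges $ij$ with $i\ne j$, and by $\be_i\be_i^\top$ for the self-loops. The nonnegative coefficient of a generator is its \emph{weight}.
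\end{definition}

The cones $\cL_d(G)$ are the sets of loop-less and loopy Laplacians of \cite{SS}. The cone $\cL_u(K_n)$ contains all loop-less undirected Laplacians, so it is the feasible set when the edge set is unknown.

For any of these cones $\cL$, let $P(A)$ be the Frobenius projection of $A$ onto $\cL$, and let $R(A):=A-P(A)$. For $\cL=\cL_u(G)$ we write $P_G$ and $R_G$. We use two standard facts. First, $R$ is $1$-Lipschitz in the Frobenius norm. Second, by the KKT conditions, $L^*\in\cL$ equals $P(A)$ if and only if every generator $X$ satisfies
\begin{equation}\label{eq:kkt}
\langle A-L^*,X\rangle\le0,\quad\text{with equality if $X$ has positive weight in $L^*$.}
\end{equation}

\section{Loop-Less Graph Laplacians}\label{sec:loopless}
In this section, we reduce the comparison of norms to $p=1$ and $p=\infty$, and then bound the residual through its diagonal. Undirected graphs are loop-less throughout the section.

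\subsection{Problem Formulation}
Let $\dist_p(A,\cL):=\min_{L\in\cL}\|A-L\|_p$.

\begin{framed}
\begin{problem}\label{prob:1}
Given a Laplacian cone $\cL$ and $1\le p\le\infty$, estimate
\[
\rho_p(\cL):=\sup_{A\notin\cL}\frac{\|A-P(A)\|_p}{\dist_p(A,\cL)}
=\sup_{L\in\cL,\ Z\ne0}\frac{\|R(L+Z)\|_p}{\|Z\|_p}.
\]
\end{problem}
\end{framed}

Since $R$ is nonlinear, we use the following form of nonlinear interpolation in the sense of Tartar \cite{Tartar}. We give a proof to show that no constant depending on $p$ arises.

\begin{lemma}\label{lem:interp}
Let $T:\R^N\to\R^N$ be $1$-Lipschitz in the $2$-norm. Suppose that $\|T(z)\|_r\le M\|z\|_r$ for all $z$, where $r\in\{1,\infty\}$ and $M>0$. Then $\|T(z)\|_p\le M^\theta\|z\|_p$ for all $p$ between $2$ and $r$. In particular, $\rho_p(\cL)\le\rho_r(\cL)^\theta$ for these $p$.
\end{lemma}
\begin{proof}
The cases $p=2,r$ are clear because $T(0)=0$. Let $x:=T(z)$.

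Suppose that $2<p<r=\infty$. Let $z^\lambda$ be obtained by clipping the entries of $z$ to $[-\lambda,\lambda]$. Since $\|T(z^\lambda)\|_\infty\le M\lambda$,
\[
\sum_k(|x_k|-M\lambda)_+^2\le\|T(z)-T(z^\lambda)\|_2^2\le\sum_k(|z_k|-\lambda)_+^2 .
\]
Multiply by $\lambda^{p-3}$ and integrate over $\lambda>0$. After cancelling $\int_0^1u^{p-3}(1-u)^2du$, we obtain $M^{2-p}\|x\|_p^p\le\|z\|_p^p$.

Suppose that $1=r<p<2$. Put $\kappa_\lambda(u):=\min_v\{(u-v)^2+\lambda|v|\}$, and let $z^\lambda_k$ attain this minimum for $u=z_k$. Then
\[
\sum_k\kappa_{\lambda/M}(x_k)\le\|T(z)-T(z^\lambda)\|_2^2+\frac\lambda M\|T(z^\lambda)\|_1\le\sum_k\kappa_\lambda(z_k).
\]
We have $\kappa_\lambda(u)=u^2\kappa_{\lambda/|u|}(1)$ for $u\neq0$, and $0<\kappa_\lambda(1)\le\min\{1,\lambda\}$. Hence the same integration converges and gives $M^{p-2}\|x\|_p^p\le\|z\|_p^p$.

For the last statement, take $T(Z):=R(L+Z)$.
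\end{proof}

\subsection{Directed Graphs}
The following instance of the least majorization principle \cite{Veinott,Fujishige,Tamir} holds with or without self-loops. It shows that the algorithms of \cite{SS} also solve the problem of \cite{Sato}.

\begin{proposition}\label{prop:directed}
For every directed graph $G$ and $1\le p\le\infty$, we have $\rho_p(\cL_d(G))=1$.
\end{proposition}
\begin{proof}
Write $R=R(A)$. The conditions \eqref{eq:kkt} read $R_{ii}\le R_{ij}$ for edges and $R_{ii}\le0$ for self-loops, with equality for positive weights. For $1<p<\infty$, they remain true when $x\mapsto\sgn(x)|x|^{p-1}$ is applied to every entry of $R$. They then become the KKT conditions for minimizing the convex function $\|A-L\|_p^p$. The cases $p=1,\infty$ follow by continuity in $p$.
\end{proof}

\subsection{Undirected Graphs with a Prescribed Edge Set}
For an undirected edge, \eqref{eq:kkt} compares sums of entries, and the preceding argument fails. Fix $G$, a matrix $L\in\cL_u(G)$ with weights $w_{ij}\ge0$, and $Z\in\R^{n\times n}$. Define
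\begin{equation}\label{eq:defs}
\tZ:=\frac{Z+Z^\top}2,\quad F:=L-P_G(L+Z),\quad y_i:=\frac12R_G(L+Z)_{ii},\quad s_{ij}:=y_i+y_j .
\end{equation}
Then $R_G(L+Z)=Z+F$. The matrix $F$ is symmetric, satisfies $F\one=0$, and vanishes outside the edges and the diagonal.

\begin{lemma}\label{lem:kkt}
We have
\begin{equation}\label{eq:F}
F_{ii}=s_{ii}-Z_{ii},\qquad F_{ij}=\max\{-w_{ij},\,s_{ij}-\tZ_{ij}\}\quad\text{for every edge }ij.
\end{equation}
In particular, every $F_{ij}$ lies between $0$ and $s_{ij}-\tZ_{ij}$, so that
\begin{equation}\label{eq:Finf}
\|F\|_\infty\le2\|y\|_\infty+\|Z\|_\infty .
\end{equation}
If $G=K_n$, then $F_{ij}\ge s_{ij}-\tZ_{ij}$ for all $i,j$.
\end{lemma}
\begin{proof}
The first equation is the definition of $y_i$. The weight of the edge $ij$ in $P_G(L+Z)$ is $w_{ij}+F_{ij}\ge0$. By \eqref{eq:kkt}, $s_{ij}-\tZ_{ij}-F_{ij}\le0$, with equality if this weight is positive. This is the second equation. The other statements follow from \eqref{eq:F}.
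\end{proof}

We isolate the properties that the upper bounds need. They are stated weakly enough to cover Gaussian noise in Section \ref{sec:gauss}.

\begin{definition}[admissible pair]
Let $y\in\R^n$ and $s_{ij}:=y_i+y_j$, and let $F$ be symmetric with $F\one=0$. The pair $(y,F)$ is \emph{admissible} if
\[
|F_{ii}-2y_i|\le1\quad\text{and}\quad\sgn(s_{ij})F_{ij}\ge-e^{-|s_{ij}|}\qquad\text{for all }i,j.
\]
It is \emph{strongly admissible} if, in addition, $F_{ij}\ge s_{ij}-1$ for all $i,j$.
\end{definition}

Suppose that $\|Z\|_\infty\le1$. By Lemma \ref{lem:kkt} and $\min\{0,|s|-1\}\ge-e^{-|s|}$, the pair $(y,F)$ in \eqref{eq:defs} is admissible. It is strongly admissible if $G=K_n$.

\begin{lemma}\label{lem:cube}
Every admissible pair satisfies $\|y\|_\infty\le(18n)^{1/3}+\log n+2$.
\end{lemma}
\begin{proof}
Let $M:=\|y\|_\infty$ and $t_0:=\log n+2$. We may assume $M>t_0$. For $t_0<t<M$, define
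\[
S:=\{i:|y_i|>t\},\qquad U:=\sum_{i\in S}e^{-(|y_i|-t)},\qquad W:=\sum_{j\notin S}e^{-(t-|y_j|)}.
\]
The set $S$ is nonempty. We split the terms of the identity
\begin{equation}\label{eq:signed}
\sum_{i\in S}\sum_{j=1}^n\sgn(y_i)F_{ij}=0
\end{equation}
into four kinds.
\begin{itemize}
\item A term with $j=i$ is at least $2t-1$.
\item The terms with $j\in S$ and $y_iy_j<0$ cancel in pairs, since $F$ is symmetric.
\item A term with $j\in S\setminus\{i\}$ and $y_iy_j>0$ is at least $-e^{-2t}$.
\item If $j\notin S$, then $\sgn(s_{ij})=\sgn(y_i)$ and $|s_{ij}|\ge|y_i|-|y_j|$. Hence these terms sum to at least $-UW$.
\end{itemize}
It follows that $UW\ge(2t-1-ne^{-2t})|S|\ge t|S|$. Since $U\le|S|$, we also have $W\ge t$.

Let $\Psi(t):=\sum_ih(|y_i|-t)$. Then $-\Psi'=U+W$ and $\Psi\le2|S|+W$. Therefore
\[
(\Psi')^2\ge2UW+W^2\ge t(2|S|+W)\ge t\Psi,
\]
that is, $-(\sqrt\Psi)'\ge\sqrt t/2$. Integration over $(t_0,M)$ yields $\sqrt{2n}\ge\sqrt{\Psi(t_0)}\ge(M-t_0)^{3/2}/3$.
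\end{proof}

\begin{theorem}\label{thm:general}
For $1\le p\le\infty$,
\[
\max_G\rho_p(\cL_u(G))\asymp n^{\theta/3},
\]
where $G$ ranges over the loop-less undirected graphs on $n$ nodes. More precisely, the following hold.
\begin{enumerate}
\item[(i)] For all $G$, $A$, and $A'$, we have $\|R_G(A)-R_G(A')\|_p\le Cn^{\theta/3}\|A-A'\|_p$.
\item[(ii)] There are $G$ and $A\notin\cL:=\cL_u(G)$ such that $\|R_G(A)\|_p\ge cn^{\theta/3}\dist_p(A,\cL)$ for all $p$. Moreover, for all $p$ and all $L'\in\cL$,
\[
\max\left\{\frac{\|A-L'\|_p}{\dist_p(A,\cL)},\ \frac{\|A-L'\|_{p'}}{\dist_{p'}(A,\cL)}\right\}\ge cn^{\theta/3}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is proved in Appendix \ref{app:A}. Part (i) bounds $\rho_p$ because $R_G$ vanishes on $\cL_u(G)$. We prove (i).

By Lemma \ref{lem:cube}, \eqref{eq:Finf}, and scaling, $\rho_\infty(\cL_u(H))\le M:=Cn^{1/3}$ for every graph $H$. Let $Q_H$ be the orthogonal projection onto the orthogonal complement of the span of $\cL_u(H)$. Given $Z$, choose $L\in\cL_u(H)$ with weights so large that $L+Z-Q_HZ\in\cL_u(H)$. Then $R_H(L+Z)=Q_HZ$, so $\|Q_HZ\|_\infty\le M\|Z\|_\infty$. Since $Q_H$ is self-adjoint, the same bound holds in the $1$-norm. Lemma \ref{lem:interp} gives $\|Q_HZ\|_p\le M^\theta\|Z\|_p$ for all $p$.

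By \eqref{eq:kkt}, $R_G(A)=Q_HA$, where $H$ consists of the edges with positive weight in $P_G(A)$. Along the segment from $A$ to $A'$, the continuous map $R_G$ therefore agrees at each point with one of finitely many affine functions. Two distinct such functions agree at no more than one point. Thus, the segment splits into finitely many pieces, on each of which $R_G$ equals a single $Q_H$. Summing over the pieces proves (i).
\end{proof}

\subsection{Undirected Graphs with an Unknown Edge Set}
On $K_n$, every pair with a large positive $s_{ij}$ must have a large $F_{ij}$. This forces the level sets of $y$ to change size geometrically.

\begin{lemma}\label{lem:log}
Every strongly admissible pair satisfies $\|y\|_\infty\le6\log 2n+1$.
\end{lemma}
\begin{proof}
Let $M:=\max_i(y_i)_+$, and define
\[
\Psi(t):=\sum_ih(y_i-t),\qquad\nu(t):=-\Psi'(t)=\sum_ie^{-|y_i-t|}.
\]
Take $t\in(0,M)$ different from all $|y_i|$. Put $S:=\{i:y_i>t\}$ and $T:=\{j:y_j>-t\}$. On $S\times T$, we have $s_{ij}>0$ and $F_{ij}\ge s_{ij}-1\ge1-e^{1-|s_{ij}|}$. On $S^c\times T^c$, we have $s_{ij}<0$ and $F_{ij}\le e^{-|s_{ij}|}$. On both sets, $|s_{ij}|=|y_i-t|+|y_j+t|$. Hence \eqref{eq:cut} gives
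\[
|S||T|\le e\,\nu(t)\nu(-t).
\]
In particular, $|S|\le2\nu(t)$ or $|T|\le2\nu(-t)$. Since $\Psi(t)\le2|S|+\nu(t)$ and $\Psi(-t)\le2|T|+\nu(-t)$, we obtain
\[
\frac d{dt}\log\frac{\Psi(-t)}{\Psi(t)}=\frac{\nu(-t)}{\Psi(-t)}+\frac{\nu(t)}{\Psi(t)}\ge\frac15 .
\]
If $M>0$, then $\Psi(M)\ge1$ and $\Psi(-M)\le2n$. Integration over $(0,M)$ yields $M\le5\log2n$.

Finally, suppose that $y_i<-M-\log n-1$ for some $i$. Then $F_{ii}<-1$, and $F_{ij}\le e^{s_{ij}}<1/n$ for all $j\ne i$. This contradicts $F\one=0$.
\end{proof}

The duality argument of Theorem \ref{thm:general} is not available here (see Remark \ref{rem:lip}), so we treat $p=1$ directly.

\begin{lemma}\label{lem:one}
We have $\rho_1(\cL_u(K_n))\le2\log n+5$.
\end{lemma}
\begin{proof}
Use the notation \eqref{eq:defs}, with the nodes ordered so that $y_1\ge\dots\ge y_n$. By Lemma \ref{lem:kkt},
\[
s_{ij}-|\tZ_{ij}|\le F_{ij}\le(s_{ij})_++|\tZ_{ij}|\qquad\text{for all }i,j.
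\]
Fix $k$, and put $S:=[k]$ and $T:=\{j:s_{kj}>0\}$. Then $s_{ij}\ge s_{kj}$ on $S\times T$, and $s_{ij}\le0$ on $S^c\times T^c$. By \eqref{eq:cut},
\[
k\sum_j(s_{kj})_+\le\sum_{S\times T}s_{ij}\le F(S^c,T^c)+\sum_{S\times T}|\tZ_{ij}|\le\|Z\|_1 .
\]
Dividing by $k$ and summing over $k$ gives $\sum_{k,j}(s_{kj})_+\le(1+\log n)\|Z\|_1$. The entries of $F$ sum to zero, so
\[
\|F\|_1=2\sum_{i,j}(F_{ij})_+\le(2\log n+4)\|Z\|_1 .
\]
Since the residual is $Z+F$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:complete}
For $1\le p\le\infty$, we have $\rho_p(\cL_u(K_n))\asymp(\log n)^\theta$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:log} and \eqref{eq:Finf} give the upper bound for $p=\infty$, and Lemma \ref{lem:one} gives it for $p=1$. Lemma \ref{lem:interp} extends it to all $p$. The lower bound is proved in Appendix \ref{app:B}.
\end{proof}

\begin{remark}\label{rem:lip}
Theorem \ref{thm:complete} does not come from a Lipschitz bound. Let $N$ be the adjacency matrix of the complement of $G$. By \eqref{eq:kkt}, $P_{K_n}(A+tN)=P_G(A)$ for all large $t$. Hence Theorem \ref{thm:general} shows that the Lipschitz constant of $R_{K_n}$ in the $p$-norm is of order $n^{\theta/3}$.
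\end{remark}

\section{Loopy Graph Laplacians}\label{sec:loopy}
In this section, we allow a self-loop at every node of an undirected graph. The worst-case instances of Section \ref{sec:loopless} use values $y_i$ of both signs, and self-loops exclude the positive ones.

\begin{theorem}\label{thm:loopy}
If the undirected graph $G$ has a self-loop at every node, then $\rho_p(\cL_u(G))\le5$ for $1\le p\le\infty$.
\end{theorem}
\begin{proof}
Use the notation \eqref{eq:defs}. The proof of Lemma \ref{lem:kkt} involves only the edges $ij$ with $i\ne j$, so that lemma remains valid. For the self-loops, \eqref{eq:kkt} gives $y\le0$, and thus $F_{ij}\le(s_{ij}-\tZ_{ij})_+\le|\tZ_{ij}|$. Let $I:=\{i:y_i<0\}$. For $i\in I$, the fitted self-loop has weight zero, so
\begin{equation}\label{eq:looprow}
\sum_jF_{ij}=(L\one)_i\ge0 .
\end{equation}

If $y_i<-\|Z\|_\infty$, then $F_{ij}\le0$ for all $j$ and $F_{ii}<0$, contrary to \eqref{eq:looprow}. Hence $\|y\|_\infty\le\|Z\|_\infty$, and \eqref{eq:Finf} gives $\rho_\infty\le4$.

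By \eqref{eq:looprow}, $\sum_j|F_{ij}|\le2\sum_j(F_{ij})_+\le2\sum_j|\tZ_{ij}|$ for $i\in I$. By symmetry, the entries with at least one index in $I$ contribute at most $4\sum_{i\in I}\sum_j|\tZ_{ij}|$ to $\|F\|_1$. For $i,j\notin I$, we have $s_{ij}=0$ and $|F_{ij}|\le|\tZ_{ij}|$. Thus $\|F\|_1\le4\|Z\|_1$ and $\rho_1\le5$. Lemma \ref{lem:interp} completes the proof.
\end{proof}

\section{Graph Laplacians under Gaussian Noise}\label{sec:gauss}
In this section, we show that the rates $n^{1/3}$ and $\log n$ also occur without an adversarial perturbation. An edge of small weight cuts off the noise on one side, and the resulting biases can add up along the graph.

\subsection{Problem Formulation}
From now on, $Z$ has independent standard Gaussian entries. Other noise levels follow by scaling.

\begin{framed}
\begin{problem}\label{prob:2}
Given a Laplacian cone $\cL$, estimate
\[
\err(\cL):=\sup_{L\in\cL}\E\|P(L+Z)-L\|_\infty .
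\]
\end{problem}
\end{framed}

By Proposition \ref{prop:gauss}, $\E\|Z\|_\infty\le2\sqrt{\log2n}$. Hence
\begin{equation}\label{eq:crude}
\err(\cL)\le2\bigl(1+\rho_\infty(\cL)\bigr)\sqrt{\log2n}.
\end{equation}
For loop-less undirected graphs, the worst-case bounds that follow from \eqref{eq:crude} are too large by a factor $\sqrt{\log n}$. We remove it by applying Lemmas \ref{lem:cube} and \ref{lem:log} to expected values.

Fix a loop-less undirected $G$ and $L\in\cL_u(G)$. Let $\bar y,\bar F,\bar s_{ij}$ be the means of $y,F,s_{ij}$ in \eqref{eq:defs}.

\begin{lemma}\label{lem:mean}
For every edge $ij$ and every $x\ge\bar s_{ij}$,
\begin{equation}\label{eq:mean}
\max\{-w_{ij},\bar s_{ij}\}\le\bar F_{ij}\le x+e^{-w_{ij}-x}.
\end{equation}
The pair $(\bar y,\bar F)$ is admissible, and it is strongly admissible if $G=K_n$. Moreover, $\bar F_{ii}=2\bar y_i$ and
\begin{equation}\label{eq:bias}
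2\|\bar y\|_\infty\le\E\|F\|_\infty\le2\|\bar y\|_\infty+4\sqrt{\log2n}.
\end{equation}
\end{lemma}
\begin{proof}
Since $R_G$ is $1$-Lipschitz, the vector $y$ is a $\frac12$-Lipschitz function of $Z$. For an edge $ij$, the centered variable $\xi:=s_{ij}-\bar s_{ij}-\tZ_{ij}$ is therefore $\sqrt2$-Lipschitz. Proposition \ref{prop:gauss} and $u_+\le e^{u-1}$ give
\[
\E(u\pm\xi)_+\le e^u\qquad(u\in\R).
\]
By \eqref{eq:F}, $F_{ij}=\max\{-w_{ij},\bar s_{ij}+\xi\}$. This implies the lower bound in \eqref{eq:mean}. The upper bound follows from $F_{ij}\le x+\xi+(-w_{ij}-x-\xi)_+$. Similarly, $F_{ij}\le(\bar s_{ij}+\xi)_+$ shows that $\bar s_{ij}\le\bar F_{ij}\le e^{\bar s_{ij}}$ on edges. Together with $\bar F_{ii}=2\bar y_i$, which follows from \eqref{eq:F}, this proves both admissibility claims.

The lower bound in \eqref{eq:bias} follows from $\bar F_{ii}=2\bar y_i$. The upper bound follows from \eqref{eq:Finf} and $2\E\|y-\bar y\|_\infty\le\sqrt{2\log2n}$.
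\end{proof}

For the lower bounds, we must show that the fluctuations of $y$ do not cancel the noise on a given edge. Call a set of nodes a \emph{class} if every permutation of that set preserves $G$ and $L$. By symmetry, $\bar y$ is constant on a class, and $\bar F$ is constant on the product of two disjoint classes. Define
\[
\psi(x):=\E(x+\zeta)_+,\qquad\zeta\sim N(0,1/2).
\]
This function is convex and increasing, and $\psi(x)>x_+$ for all $x$.

\begin{lemma}\label{lem:rect}
If an edge $ij$ joins two disjoint classes, each with at least $m$ nodes, then
\[
\bar F_{ij}+w_{ij}\ge\psi(\bar s_{ij}+w_{ij})-m^{-1/2}.
\]
\end{lemma}
\begin{proof}
For $k$ in the class of $j$, let $\eta_k:=\E[y_i-\bar y_i\mid\tZ_{ik}]$. The variables $\tZ_{ik}$ are independent, so the $\eta_k$ are projections of $y_i-\bar y_i$ onto mutually orthogonal subspaces. Hence $\sum_k\E\eta_k^2\le\operatorname{Var}y_i\le1/4$. All terms are equal by symmetry, and thus $\E|\eta_j|\le1/(2\sqrt m)$. The same bound holds for $\eta':=\E[y_j-\bar y_j\mid\tZ_{ij}]$. By \eqref{eq:F} and Jensen's inequality conditional on $\tZ_{ij}$,
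\[
\bar F_{ij}+w_{ij}=\E(s_{ij}+w_{ij}-\tZ_{ij})_+\ge\E(\bar s_{ij}+w_{ij}-\tZ_{ij}+\eta_j+\eta')_+ .
\]
The right side is at least $\psi(\bar s_{ij}+w_{ij})-\E|\eta_j|-\E|\eta'|$.
\end{proof}

\subsection{Prescribed Edge Set}
For $\ell^3\le n$, let $G_\ell$ have disjoint layers $V_1,\dots,V_\ell$ of $\ell^2$ nodes each. Its edges are all pairs from consecutive layers, and the remaining nodes are isolated.

\begin{theorem}\label{thm:gauss-general}
We have $\max_G\err(\cL_u(G))\asymp n^{1/3}$, where $G$ ranges over the loop-less undirected graphs on $n$ nodes. The lower bound holds for a Laplacian in which every edge of $G$ has weight $1$ or $\omega$, where $\omega>1$ is an absolute constant.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas \ref{lem:cube} and \ref{lem:mean}.

Since $\psi(1)>1$, we can fix $\delta>0$ with $\psi(1-4\delta)>1+2\delta$. Fix $\omega>1$ with $e^{2\delta-\omega}<\delta$. Let $\ell$ be the largest odd integer with $\ell^3\le n$, and assume $\ell\ge1/\delta$. In $G:=G_\ell$, give the edges between $V_k$ and $V_{k+1}$ weight $1$ for odd $k$ and weight $\omega$ for even $k$.

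The layers are classes. Let $z_k$ be the value of $\bar y$ on $V_k$, and let $f_k$ be the value of $\bar F$ on $V_k\times V_{k+1}$, with $f_0:=0$. By \eqref{eq:bias}, it suffices to show $\max_k|z_k|\ge\delta(\ell-1)/2$. Suppose otherwise. The equation $\bar F\one=0$ gives
\[
2z_k+\ell^2(f_{k-1}+f_k)=0\qquad(1\le k<\ell),
\]
and hence $|f_k|\le\delta$ for all $k$.

For odd $k$, Lemma \ref{lem:rect} yields $\psi(z_k+z_{k+1}+1)\le1+2\delta$, so $z_k+z_{k+1}<-4\delta$. For even $k$, we have $z_k+z_{k+1}>-2\delta$, since otherwise \eqref{eq:mean} with $x=-2\delta$ would give $f_k<-\delta$. Subtracting, we obtain $z_{k+2}-z_k>2\delta$ for odd $k\le\ell-2$. Therefore $z_\ell-z_1>\delta(\ell-1)$, a contradiction.
\end{proof}

\subsection{Unknown Edge Set}

\begin{theorem}\label{thm:gauss-complete}
We have $\err(\cL_u(K_n))\asymp\log n$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas \ref{lem:log} and \ref{lem:mean}. For the lower bound, we use a disjoint union of increasingly unbalanced complete bipartite graphs.

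\emph{Step 1: the instance.} Fix an integer $q\ge4$ so large that
\[
\gamma:=\sum_{k\ge1}k(k+1)q^{-k}\le\frac{\min\{1,\psi(-4)\}}{12}.
\]
Let $\ell:=\lfloor\log n/(6\log q)\rfloor$ and $a:=q^{3\ell}$. Take disjoint sets $V_t^+,V_t^-$ for $t\in[\ell]$ with
\[
|V_t^+|=aq^{-t},\qquad|V_t^-|=bq^t,
\]
where $b$ is the largest integer for which they fit into $[n]$. Then $b\ge q^{4\ell}$, and fewer than $2q^\ell$ nodes are left over. In particular, at most $2a$ nodes lie outside $\bigcup_tV_t^-$. Let $L$ have weight $3\ell$ between $V_t^+$ and $V_t^-$ for each $t$, and weight zero on all other edges of $K_n$. The sets $V_t^\pm$ are classes with at least $q^{2\ell}$ nodes.

By \eqref{eq:bias}, it suffices to show $\|\bar y\|_\infty>\ell$ for large $n$. Suppose that $\|\bar y\|_\infty\le\ell$. Taking $x=(\bar s_{ij})_+$ in \eqref{eq:mean} gives
\begin{equation}\label{eq:Fbar}
|\bar F_{ij}|\le|\bar s_{ij}|+1\le2\ell+1 .
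\end{equation}
Let $u_t$ and $-v_t$ be the values of $\bar y$ on $V_t^+$ and $V_t^-$, and put
\[
g_{tr}:=\frac{\bar F(V_t^+,V_r^-)}{ab}=q^{r-t}\bar F_{ij}\qquad(i\in V_t^+,\ j\in V_r^-).
\]
Since $\bar F\ge0$ on edges of weight zero, $g_{tr}\ge0$ for $t\ne r$. Below, $o(1)$ refers to $n\to\infty$.

\emph{Step 2: conservation.} Let $\alpha_t:=\sum_rg_{tr}$ and $\beta_r:=\sum_tg_{tr}$. The rows of $\bar F$ in $V_t^+$ sum to zero, so \eqref{eq:Fbar} gives $|\alpha_t|\le2a^2(2\ell+1)/(ab)\le C\ell q^{-\ell}$. In the rows of $V_r^-$, the off-diagonal entries not counted in $\beta_r$ are nonnegative, and the diagonal entries are at least $-2\ell$. Hence $\beta_r\le2\ell q^r/a\le2\ell q^{-\ell}$. Since $\sum_r\beta_r=\sum_t\alpha_t$, it follows that $|\beta_r|\le C\ell^2q^{-\ell}$. With
\[
X:=\sum_{t>r}(t-r)g_{tr},
\]
we therefore have $\sum_{r>t}(r-t)g_{tr}=X+\sum_rr\beta_r-\sum_tt\alpha_t=X+o(1)$. Using $g_{tt}=\alpha_t-\sum_{r\ne t}g_{tr}$, we obtain
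\[
\sum_{t<\ell}g_{t,t+1}\le X+o(1),\qquad\sum_t|g_{tt}|\le2X+o(1).
\]

Put $x_t:=u_t-v_t$ and $d_t:=u_t-v_{t+1}$. By \eqref{eq:mean}, $|g_{tt}-x_t|\le e^{-\ell}$. By Lemma \ref{lem:rect}, $g_{t,t+1}\ge g_{t,t+1}/q\ge\psi(d_t)-q^{-\ell}$. Thus
\begin{equation}\label{eq:sums}
\sum_{t<\ell}\psi(d_t)\le X+o(1),\qquad\sum_t|x_t|\le2X+o(1).
\end{equation}
Consequently,
\begin{equation}\label{eq:dsum}
\sum_{t<\ell}d_t=u_1-v_\ell+\sum_{1<t<\ell}x_t\ge-2\ell-2X-o(1).
\end{equation}

\emph{Step 3: the contradiction.} Since $|d|\le2\psi(d)-d$, \eqref{eq:sums} and \eqref{eq:dsum} give
\[
Y:=\sum_t|x_t|+\sum_{t<\ell}|d_t|\le2\ell+6X+o(1).
\]
For $k\ge1$, we have $u_{r+k}-v_r=\sum_{t=r}^{r+k}x_t-\sum_{t=r}^{r+k-1}d_t$, and hence $\sum_r|u_{r+k}-v_r|\le(k+1)Y$. By \eqref{eq:Fbar},
\[
X\le\sum_{k\ge1}kq^{-k}\bigl(\ell+(k+1)Y\bigr)\le\gamma\bigl(3\ell+6X+o(1)\bigr).
\]
As $\gamma\le1/12$, this implies $X\le6\gamma\ell+o(1)\le\ell/2+o(1)$. By \eqref{eq:dsum}, the average of the $d_t$ is at least $-4$ for large $n$. Jensen's inequality and \eqref{eq:sums} now give
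\[
(\ell-1)\psi(-4)\le6\gamma\ell+o(1)\le\frac\ell2\,\psi(-4)+o(1),
\]
which is false for large $n$.
\end{proof}

\subsection{Comparison}
Theorems \ref{thm:gauss-general} and \ref{thm:gauss-complete} have the following consequence.

\begin{corollary}\label{cor:hurts}
For all large $n$, there are a loop-less undirected graph $G$ and $L\in\cL_u(G)$, with all weights in $[1,C]$, such that
\[
\E\|P_G(L+Z)-L\|_\infty\ge cn^{1/3},\qquad\E\|P_{K_n}(L+Z)-L\|_\infty\le C\log n .
\]
\end{corollary}

Table \ref{tab} collects the answers to Problems \ref{prob:1} and \ref{prob:2}. In its first two rows, the upper bound on $\err$ follows from \eqref{eq:crude}. For the matching lower bound, take $L=0$ on a directed cycle, or on the graph with self-loops only. The fitted weights are then $n$ independent copies of the positive part of a centered Gaussian variable.

\begin{table}[ht]
\centering
\caption{Worst-case orders on $n$ nodes, where $\theta=|1-2/p|$.}\label{tab}
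\begin{tabular}{lcc}
\toprule
Graph structure & $\rho_p$ & $\err$\\
\midrule
Directed & $1$ & $\sqrt{\log n}$\\
Undirected, self-loop at every node & $1$ & $\sqrt{\log n}$\\
Undirected, loop-less, all edges allowed & $(\log n)^\theta$ & $\log n$\\
Undirected, loop-less, edge set prescribed & $n^{\theta/3}$ & $n^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conc}
We determined the worst-case entrywise behavior of the nearest graph Laplacian, for arbitrary perturbations and for Gaussian noise. The symmetry constraint, identified in \cite{SS} as a computational obstacle, also lets errors accumulate across the graph. The loss in Corollary \ref{cor:hurts} is caused by the estimator. Indeed, a Laplacian on $G$ nearest to $L+Z$ in the maximum norm is within $2\|Z\|_\infty$ of $L$, and it can be found by linear programming.

Our lower bounds are asymptotic, with unoptimized constants, and they use graphs of large degree. Large degree is necessary. If $G$ has maximum degree $\Delta$, then \eqref{eq:signed} gives $2t-1\le\Delta$ whenever $0<t<\|y\|_\infty$, and likewise for $\bar y$. Hence $\rho_\infty(\cL_u(G))\le\Delta+3$ and $\err(\cL_u(G))\le\Delta+1+4\sqrt{\log2n}$. We leave open the sharp joint dependence on $n$ and $\Delta$.

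\appendix

\section{Worst-Case Instance for a Prescribed Edge Set}\label{app:A}
We prove Theorem \ref{thm:general}(ii). The residual will consist of many small entries on the edges and fewer large entries on the diagonal, and either part can be exchanged for a multiple of the other.

Let $\ell:=\lfloor n^{1/3}\rfloor\ge2$, let $G:=G_\ell$ be the layered graph of Section \ref{sec:gauss}, and put $\cL:=\cL_u(G)$. The vector $u_k:=\cos\bigl((k-\frac12)\pi/\ell\bigr)$, $k\in[\ell]$, is an eigenvector of the Laplacian of the unweighted path, with eigenvalue $\lambda=4\sin^2(\pi/2\ell)$ and $\sum_ku_k^2=\ell/2$. Put $\mu:=\ell^2\lambda/2\in[2,5]$. Set $y_i:=(-1)^ku_k$ on $V_k$ and $y_i:=0$ on the isolated nodes. Define
\[
D:=\operatorname{diag}\{2y_1,\dots,2y_n\},\qquad
B_{ij}:=\begin{cases}y_i+y_j&(ij\text{ is an edge}),\\0&(\text{otherwise}).\end{cases}
\]
The eigenvector equation gives $B\one=2\mu y=\mu D\one$. Consequently,
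\begin{equation}\label{eq:frob}
\|D\|_2^2=2\ell^3,\qquad\|B\|_2^2=2y^\top B\one=\mu\|D\|_2^2\ge4\ell^3 .
\end{equation}

Let $L\in\cL$ have all weights equal to $2$, and put $A:=L+B+D$. The matrix $B+D$ is orthogonal to every generator of $\cL$. By \eqref{eq:kkt}, $R_G(A)=B+D\ne0$. The matrices
\[
A-(1+\mu)D=L+B-\mu D,\qquad A-(1+1/\mu)B=L+D-B/\mu
\]
have zero row sums. They belong to $\cL$ because $\|B\|_\infty\le2$.

Now let $p\le2\le p'$, so that $\theta=2/p-1$. These two matrices show that
\begin{equation}\label{eq:dists}
\dist_p(A,\cL)\le6\|D\|_p,\qquad\dist_{p'}(A,\cL)\le2\|B\|_{p'} .
\end{equation}
The matrix $B$ has at most $2\ell^5$ nonzero entries, each of absolute value at most $\pi/\ell$. Hence
\[
\Gamma:=\|D\|_p\|B\|_{p'}\le2\ell^{3/p}\cdot2\pi\ell^{5/p'-1}=4\pi\ell^{3-\theta}.
\]
The supports of $B$ and $D$ are disjoint. By H\"older's inequality, \eqref{eq:frob}, and \eqref{eq:dists},
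\[
\frac{\|R_G(A)\|_p}{\dist_p(A,\cL)}\ge\frac{\|B\|_p}{6\|D\|_p}\ge\frac{\|B\|_2^2}{6\Gamma}\ge\frac{\ell^\theta}{6\pi},
\qquad
\frac{\|R_G(A)\|_{p'}}{\dist_{p'}(A,\cL)}\ge\frac{\|D\|_{p'}}{2\|B\|_{p'}}\ge\frac{\|D\|_2^2}{2\Gamma}\ge\frac{\ell^\theta}{4\pi}.
\]
This proves the first claim for all exponents.

For the second claim, take $L'\in\cL$, and let $\kappa$ be the maximum in Theorem \ref{thm:general}(ii). Since $B+D$ is orthogonal to $L-L'$,
\[
6\ell^3\le\|B+D\|_2^2=\langle A-L',B+D\rangle\le\|A-L'\|_p\|B\|_{p'}+\|A-L'\|_{p'}\|D\|_p\le8\kappa\Gamma .
\]
Hence $\kappa\ge c\ell^\theta$. \qed

\section{Worst-Case Instance for an Unknown Edge Set}\label{app:B}
We prove the lower bound in Theorem \ref{thm:complete}. Let $\ell\ge2$ be the largest integer with $\ell2^{2\ell+1}\le n$, so that $\ell\asymp\log n$, and put $a:=\ell2^\ell$. Partition $[n]$ into $V_{-\ell},\dots,V_\ell$ with $|V_k|=a2^{-k}$ for $k>-\ell$. Since $2a2^\ell\le n\le16a2^\ell$, every $k$ satisfies
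\begin{equation}\label{eq:sizes}
a2^{-k}\le|V_k|\le16a2^{-k}=\frac{16a^2}{\ell}\,2^{-(\ell+k)}.
\end{equation}
Set $y_i:=k$ on $V_k$ and $s_{ij}:=y_i+y_j$. Let $H$ be the graph of all pairs $i\ne j$ with $s_{ij}\ge-1$, and define
\[
R_{ij}:=\begin{cases}s_{ij}&(i=j\text{ or }s_{ij}\ge-1),\\0&(\text{otherwise}).\end{cases}
\]
Then $R_{ii}+R_{jj}\le2R_{ij}$ for all $i\ne j$, with equality on $H$. For $L\in\cL_u(H)$ and $A:=L+R$, condition \eqref{eq:kkt} gives $R_{K_n}(A)=R$.

Call a matrix $Z$ a \emph{competitor} if it is symmetric, is supported on $H$ and the diagonal, and satisfies $Z\one=R\one$. If the weights of $L$ are large enough, then $A-Z\in\cL_u(K_n)$. Hence
\begin{equation}\label{eq:comp}
\rho_p(\cL_u(K_n))\ge\|R\|_p/\|Z\|_p\qquad\text{for every competitor }Z.
\end{equation}

Let $r_k$ be the common sum of the rows of $R$ in $V_k$. For $k\le\ell-2$ and $i\in V_k$, no $j\in V_{-\ell}$ has $s_{ij}\ge-1$. Using $\sum_{s=-1}^ms2^{-s}=-(m+2)2^{-m}$, we obtain
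\[
\sum_{j:\,s_{ij}\ge-1}s_{ij}=a2^k\sum_{s=-1}^{\ell+k}s2^{-s}=-\ell(\ell+k+2).
\]
The diagonal entry changes this sum by at most $2\ell$. For $k\ge\ell-1$, we use \eqref{eq:sizes} and $\sum_{s\ge-1}|s|2^{-s}=4$. Altogether,
\begin{equation}\label{eq:rows}
|r_k|\le\ell(\ell+k+4)\ \ (k\le\ell-2),\qquad|r_k|\le64a2^k\ \ (k\ge\ell-1),\qquad\sum_k|V_k||r_k|\le Ca^2,
\end{equation}
where the last bound follows from the first two and \eqref{eq:sizes}.

\medskip\noindent
(i) Let $1\le p\le2$. For $k\in\{\ell-1,\ell\}$, put the value $r_k/|V_{-\ell}|$ on $V_k\times V_{-\ell}$ and on its transpose. These are at most $Ca^2$ entries, each of absolute value at most $64$. Complete them to a competitor $Z$ by choosing the diagonal. The diagonal vanishes on $V_{\ell-1}\cup V_\ell$, which has $3\ell$ nodes. By \eqref{eq:rows}, $|Z_{ii}|\le C\ell(\ell+k+4)$ on every other $V_k$. Thus, by \eqref{eq:sizes},
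\[
\|Z\|_p^p\le Ca^2+C\,\frac{a^2}\ell\,\ell^p\sum_{m\ge0}(m+4)^22^{-m}\le Ca^2\ell^{p-1}.
\]
On the other hand, $R=-1$ on $V_k\times V_{-1-k}$ for $0\le k<\ell$, so $\|R\|_p^p\ge\ell a^2$. By \eqref{eq:comp}, $\rho_p\ge c\ell^{2/p-1}$.

\medskip\noindent
(ii) Let $2\le p\le\infty$. List the layers as
\[
(W_0,\dots,W_{2\ell}):=(V_\ell,V_{-\ell},V_{\ell-1},V_{-\ell+1},\dots,V_1,V_{-1},V_0).
\]
Consecutive layers are completely joined in $H$, and $a^2\le|W_j||W_{j+1}|\le32a^2$. The block $V_0\times V_0$ has $a^2$ entries, all on $H$ or the diagonal. Define $f_{-1}:=0$ and $f_j:=R(W_j,[n])-f_{j-1}$. By \eqref{eq:rows}, $|f_j|\le Ca^2$.

For $j<2\ell$, spread the total $f_j$ evenly over $W_j\times W_{j+1}$, and do the same on the transposed block. Spread $f_{2\ell}$ evenly over $V_0\times V_0$. The resulting matrix $Z$ has equal row sums within $W_j$, with total $f_{j-1}+f_j=R(W_j,[n])$, so it is a competitor. It has at most $C\ell a^2$ nonzero entries, each of absolute value at most $C$. Hence $\|Z\|_p\le C(\ell a^2)^{1/p}$. The diagonal of $R$ on $V_{-\ell}$ gives $\|R\|_p\ge2\ell(a^2/\ell)^{1/p}$. By \eqref{eq:comp}, $\rho_p\ge c\ell^{1-2/p}$. \qed

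\end{document}
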